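\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\veps}{\varepsilon}

\title[Cram\'er-Rao bounds in Sobolev spaces by finite shifts]{Cram\'er-Rao bounds in Sobolev spaces by finite shifts, for Brownian motion and Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the result of Musta, Pratelli and Trevisan that unbiased estimators of a Brownian drift, or of the intensity of a Cox process, have infinite risk in $H^1_0$, and of their sharp Cram\'er-Rao bounds in the fractional Sobolev spaces $W^{\alpha,2}$. We compare two parameters at a time and never differentiate the likelihood. In the Gaussian case, we also find the optimal bound in $W^{\alpha,p}$, for every $p\in[1,\infty)$.
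\end{abstract}

\maketitle

\section{Introduction}

In this note we return to unbiased estimation of the drift of a Brownian motion, and of the intensity of a Cox process, from one path observed on $[0,T]$. Cram\'er-Rao bounds for the $L^2$ risk were obtained by N.~Privault and A.~R\'eveillac in the Gaussian and Poisson settings \cite{PR08,PR09}. Later, E.~Musta, M.~Pratelli and D.~Trevisan \cite{MPT15} considered stronger norms. Their main result is that every unbiased estimator has infinite risk in $H^1_0$, and a risk in $W^{\alpha,2}$ at least as large as that of the observed path, which is infinite for $\alpha\ge 1/2$ \cite[Theorems 2.5, 2.9 and 3.3]{MPT15}. We prove these statements in the same generality: the parameter may be random, the estimator need not be adapted, and the bounds hold at each value of the parameter.

The proofs in \cite{MPT15} are the simplest that we know of. As in \cite{PR08,PR09}, the unbiasedness condition is differentiated in the parameter, under the expectation. This produces a stochastic integral, whose variance is given by It\^o's isometry or its Poisson counterpart. To reach $H^1_0$, one then either differentiates under the expectation a second time, now in $t$, and localizes on a small set of times, or else goes through the fractional bound and the embedding $H^1_0\subset W^{\alpha,2}$.

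None of these steps is needed. In the Brownian case, move the drift by one unit of $H^1_0$ norm, spent entirely on an interval $[s,t]$. If $D$ is the increment of the error on that interval, divided by $\sqrt{t-s}$, unbiasedness at the new drift reads
\[
\E^u[\,D\,e^{Z-1/2}\,]=1,\qquad Z\sim N(0,1).
\]
Hence $\E^u[D^2]\ge 1/e$. Every interval, however short, thus contributes at least $1/e$ to the $H^1_0$ risk, which must be infinite (Theorem~\ref{teo:h1}). A shift of size $\theta$ gives the bound $\theta^2/(e^{\theta^2}-1)$, whose supremum is $1$, and this yields the sharp inequality in $W^{\alpha,2}$ (Theorem~\ref{teo:w2}). For Cox processes, the Poisson generating function takes the place of the Gaussian one (Theorem~\ref{teo:cox}). Beyond Girsanov's theorem, which defines the two models, the only tools are the Cauchy-Schwarz inequality, Tonelli's theorem and monotone convergence.

As a complement, not needed for the results above, we use all the shifts at once to show that the observed Brownian path is the best unbiased estimator in $W^{\alpha,p}$ for every $p$ (Theorem~\ref{teo:wp}). This improves the constant in \cite[Theorem 2.10]{MPT15} for $p\ne2$. We do not discuss the Stein estimators constructed in the last part of \cite{MPT15}.

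The statistical ideas are classical, and our contribution is their application to this problem. Bounding a variance through the likelihood ratio of two parameters is due to Hammersley \cite{Ham50} and to Chapman and Robbins \cite{CR51}. Derumigny and Schmidt-Hieber \cite{DS23} use such inequalities, including the Gaussian one below, to avoid regularity assumptions when studying the bias-variance trade-off in white noise and other models. For related non-existence results, see Liu and Brown \cite{LB93}. Theorem~\ref{teo:wp} follows the completeness argument of Lehmann and Scheff\'e \cite{LS50}; see \cite{HWZ23} for bounded completeness of Brownian drift experiments. The choice of perturbations carried by an interval, and the reduction of fractional risks to increments, come from \cite{PR08,MPT15}.

Section~\ref{sec:bm} treats Brownian motion and Section~\ref{sec:cox} treats Cox processes.

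\section{Unbiased drift estimation for Brownian motion}\label{sec:bm}

Let $T>0$ and let $X$ be a Brownian motion on $(\Omega,\F,(\F_t)_{t\in[0,T]},\p)$. We write $H^1_0$ for the space of functions $f_t=\int_0^t\dot f_r\,dr$ with $\dot f\in L^2(0,T)$. We set $\|f\|_{H^1_0}:=\|\dot f\|_{L^2}$ on this space and $\|f\|_{H^1_0}:=\infty$ outside it. The parameter set $\Theta$ is any family of adapted processes $u$ with paths in $H^1_0$, stable under addition of deterministic elements of $H^1_0$, for which
\[
L^u:=\exp\Big(\int_0^T\dot u_r\,dX_r-\frac12\int_0^T\dot u_r^2\,dr\Big)
\]
has expectation $1$. By Girsanov's theorem, $X^u:=X-u$ is a Brownian motion under $\p^u:=L^u\,\p$.

\begin{de}\label{de:unbiased}
An \emph{estimator} is a measurable process $\xi:\Omega\times[0,T]\to\R$. It is \emph{unbiased} if $\xi_t$ and $u_t$ have the same finite expectation under $\p^u$, for all $u\in\Theta$ and $t\in[0,T]$.
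\end{de}

Given an unbiased $\xi$, a parameter $u\in\Theta$ and times $0\le s<t\le T$, put $\Delta:=\xi-u$ and
\[
D:=\frac{\Delta_t-\Delta_s}{\sqrt{t-s}},\qquad
Z:=\frac{X^u_t-X^u_s}{\sqrt{t-s}},\qquad
M_\theta:=e^{\theta Z-\theta^2/2}\quad(\theta\in\R).
\]
Under $\p^u$ the variable $Z$ is standard Gaussian, so $\E^u[M_\theta]=1$ and $\E^u[M_\theta^2]=e^{\theta^2}$.

Consider the parameter $w:=u+\theta h$, where $\dot h:=(t-s)^{-1/2}\,1_{(s,t]}$. Expanding the square in $L^w$ gives $L^w=L^uM_\theta$. Moreover,
\[
D-\theta=\frac{(\xi_t-w_t)-(\xi_s-w_s)}{\sqrt{t-s}}
\]
is integrable and centred under $\p^w$. In other words, $DM_\theta$ is $\p^u$-integrable and
\begin{equation}\label{eq:shift}
\E^u[\,D\,M_\theta\,]=\theta,\quad\text{for every $\theta\in\R$.}
\end{equation}
The three theorems of this section use \eqref{eq:shift} for $\theta=1$, for small $\theta$ and for all $\theta$, respectively.

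\begin{teo}[Infinite risk in $H^1_0$]\label{teo:h1}
If $\xi$ is unbiased, then $\E^u[\,\|\xi-u\|^2_{H^1_0}\,]=\infty$ for every $u\in\Theta$.
\end{teo}

\begin{proof}
By \eqref{eq:shift} with $\theta=1$ and Cauchy-Schwarz, $1\le e\,\E^u[D^2]$ for all $s<t$. With $t_k:=kT/n$, Cauchy-Schwarz on each interval $[t_{k-1},t_k]$ gives, path by path,
\begin{equation}\label{eq:partition}
\|\Delta\|_{H^1_0}^2\ge\sum_{k=1}^n\frac{|\Delta_{t_k}-\Delta_{t_{k-1}}|^2}{t_k-t_{k-1}}.
\end{equation}
The risk is therefore at least $n/e$, for every $n$.
\end{proof}

For $\alpha\in(0,1)$ and $p\in[1,\infty)$, the fractional Sobolev energy of a Borel function $f$ is
\[
\|f\|^p_{W^{\alpha,p}_0}:=\int_0^T\!\!\int_0^T\frac{|f_t-f_s|^p}{|t-s|^{p\alpha+1}}\,dt\,ds\in[0,\infty].
\]

\begin{teo}[Sharp bound in $W^{\alpha,2}$]\label{teo:w2}
If $\xi$ is unbiased, then for every $\alpha\in(0,1)$ and $u\in\Theta$,
\[
\E^u\big[\,\|\xi-u\|^2_{W^{\alpha,2}_0}\,\big]\ge\int_0^T\!\!\int_0^T\frac{dt\,ds}{|t-s|^{2\alpha}}.
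\]
The right hand side is the risk of $X$, and it is infinite for $\alpha\ge1/2$.
\end{teo}

\begin{proof}
Since $\E^u[D]=0$, identity \eqref{eq:shift} and Cauchy-Schwarz give, for $\theta\neq0$,
\begin{equation}\label{eq:two-point}
\theta^2=\E^u[\,D\,(M_\theta-1)\,]^2\le(e^{\theta^2}-1)\,\E^u[D^2].
\end{equation}
As $\theta^2/(e^{\theta^2}-1)\to1$ for $\theta\to0$, we get $\E^u[D^2]\ge1$, that is,
\[
\E^u[\,|\Delta_t-\Delta_s|^2\,]\ge|t-s|=\E^u[\,|X^u_t-X^u_s|^2\,].
\]
Divide by $|t-s|^{2\alpha+1}$ and integrate, using Tonelli's theorem.
\end{proof}

This proves \cite[Theorems 2.5 and 2.9]{MPT15}. For other exponents we use the uniqueness of moment generating functions: two finite Borel measures $\nu_+,\nu_-$ on $\R$ coincide if $\int e^{\theta z}\,\nu_+(dz)=\int e^{\theta z}\,\nu_-(dz)<\infty$ for every $\theta\in\R$ (see \cite[Section 30]{Bil95}). Let $c_p$ be the $p$-th absolute moment of the law $N(0,1)$.

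\begin{teo}[Sharp bound in $W^{\alpha,p}$]\label{teo:wp}
Let $\alpha\in(0,1)$, $p\in[1,\infty)$ and $\gamma:=p(1/2-\alpha)$. If $\xi$ is unbiased, then for every $u\in\Theta$,
\[
\E^u\big[\,\|\xi-u\|^p_{W^{\alpha,p}_0}\,\big]\ge\E^u\big[\,\|X-u\|^p_{W^{\alpha,p}_0}\,\big]=
\begin{cases}
c_p\,\dfrac{2\,T^{1+\gamma}}{\gamma(1+\gamma)}&\text{if $\alpha<1/2$,}\\[2mm]
\infty&\text{if $\alpha\ge1/2$.}
\end{cases}
\]
\end{teo}

\begin{proof}
Subtracting the Gaussian identity $\E^u[ZM_\theta]=\theta$ from \eqref{eq:shift}, we see that $(D-Z)e^{\theta Z}$ is integrable and centred under $\p^u$, for every $\theta$. Thus the measures $\nu_\pm(B):=\E^u[(D-Z)^\pm\,1_{\{Z\in B\}}]$ coincide, which means that $\E^u[D\,|\,Z]=Z$. By Jensen's inequality, $\E^u[|D|^p]\ge\E^u[|Z|^p]$, that is,
\[
\E^u[\,|\Delta_t-\Delta_s|^p\,]\ge\E^u[\,|X^u_t-X^u_s|^p\,]=c_p\,|t-s|^{p/2}.
\]
Divide by $|t-s|^{p\alpha+1}$ and integrate. The last term gives $c_p\int_0^T\!\int_0^T|t-s|^{\gamma-1}\,dt\,ds$, which has the stated value.
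\end{proof}

The bound in \cite[Theorem 2.10]{MPT15} has $c_q^{-p/q}$ in place of $c_p$, where $p>1$ and $q=p/(p-1)$. H\"older's inequality gives $1=c_2\le c_p^{1/p}c_q^{1/q}$, strictly for $p\ne2$, so Theorem~\ref{teo:wp} contains that result. The gap noticed there between the bound and the risk of $X$ is therefore due to the bound alone.

\begin{oss}[Risk in $L^2(\mu)$]\label{oss:l2}
For $s=0$, the derivation of \eqref{eq:shift} applies equally to $D:=\Delta_t/\sqrt t$. Then \eqref{eq:two-point} gives $\E^u[\Delta_t^2]\ge t$. Integration against a finite measure $\mu$ recovers the bound $\int_0^Tt\,\mu(dt)$ of \cite{PR08} for the $L^2(\mu)$ risk.
\end{oss}

\section{Unbiased intensity estimation for the Cox process}\label{sec:cox}

Now let $X$ be a standard Poisson process on $(\Omega,\F,(\F_t)_{t\in[0,T]},\p)$, with jump times $(T_k)_{k\ge1}$. Following \cite{MPT15}, $\Theta$ consists of all $\F_0$-measurable, strictly increasing, integrable processes $u_t=\int_0^t\dot u_r\,dr$ to which Girsanov's theorem applies, and $\p^u:=L^u\,\p$ with
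\[
L^u:=\exp\Big(-\int_0^T(\dot u_r-1)\,dr\Big)\prod_{k=1}^{X_T}\dot u_{T_k}.
\]
Thus $\p^u$ agrees with $\p$ on $\F_0$ and, under $\p^u$, the law of $X_t-X_s$ given $\F_0$ is Poisson with mean $u_t-u_s$. We keep Definition~\ref{de:unbiased} and the notation $\Delta=\xi-u$.

Instead of adding a constant to $\dot u$ on $(s,t]$, we multiply it by $1+\veps$. Since $u_t-u_s$ need not have exponential moments, we do so only where this variable is not too large.

\begin{prop}\label{prop:cox}
If $\xi$ is unbiased, $u\in\Theta$ and $0\le s<t\le T$, then
\begin{equation}\label{eq:cox}
\E^u[\,|\Delta_t-\Delta_s|^2\,]\ge\E[\,u_t-u_s\,],
\end{equation}
with equality for $\xi=X$.
\end{prop}

\begin{proof}
Write $D:=\Delta_t-\Delta_s$, $N:=X_t-X_s$ and $\Lambda:=u_t-u_s$. We may assume $\E^u[D^2]<\infty$. For $\veps>0$, set
\[
a:=\veps\,1_{\{\Lambda\le1/\veps\}},\qquad
m:=\E[\,\Lambda\,1_{\{\Lambda\le1/\veps\}}\,],\qquad
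\dot w:=(1+a\,1_{(s,t]})\,\dot u.
\]
Then $w\in\Theta$, since $\dot w$ is $\F_0$-measurable and lies between $\dot u$ and $(1+\veps)\dot u$. We have $L^w=L^uM$ with $M:=(1+a)^Ne^{-a\Lambda}$. The generating function $\E^u[z^N\,|\,\F_0]=e^{(z-1)\Lambda}$ gives $\E^u[M]=1$ and
\[
\E^u[\,(M-1)^2\,]=\E[\,e^{a^2\Lambda}-1\,]\le e^{\veps}\veps^2m,
\]
where we used $e^x-1\le xe^x$ and $a^2\Lambda\le\veps$. By unbiasedness, $\E^u[D]=0$ and $\E^w[D]=\E[a\Lambda]=\veps m$. Hence, by Cauchy-Schwarz,
\[
\veps^2m^2=\E^u[\,D\,(M-1)\,]^2\le e^{\veps}\veps^2m\,\E^u[D^2].
\]
So $\E^u[D^2]\ge e^{-\veps}m$, and the right hand side increases to $\E[\Lambda]$ as $\veps\downarrow0$. For $\xi=X$ we have $D=N-\Lambda$, whose second moment is $\E[\Lambda]$.
\end{proof}

\begin{teo}[Risks in $H^1_0$ and $W^{\alpha,2}$]\label{teo:cox}
If $\xi$ is unbiased and $u\in\Theta$, then $\E^u[\,\|\xi-u\|^2_{H^1_0}\,]=\infty$. Moreover, for every $\alpha\in(0,1)$,
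\[
\E^u\big[\,\|\xi-u\|^2_{W^{\alpha,2}_0}\,\big]\ge2\int_0^T\E[\dot u_r]\int_r^T\!\!\int_0^r\frac{ds\,dt}{(t-s)^{2\alpha+1}}\,dr.
\]
The right hand side is the risk of $X$, and it is infinite for $\alpha\ge1/2$.
\end{teo}

\begin{proof}
By \eqref{eq:partition} and \eqref{eq:cox}, the $H^1_0$ risk is at least $n\,\E[u_T]/T$ for every $n$, and $\E[u_T]>0$.

Next, write the right hand side of \eqref{eq:cox} as $\int_s^t\E[\dot u_r]\,dr$, multiply by $2(t-s)^{-2\alpha-1}$ and integrate over $s<t$. Tonelli's theorem gives the stated bound, with equality for $X$. For $0<r<T$, the inner double integral is at least $\int_0^{r\wedge(T-r)}x^{-2\alpha}\,dx$, which diverges if $\alpha\ge1/2$. Since $\int_0^T\E[\dot u_r]\,dr=\E[u_T]>0$, the bound is then infinite.
\end{proof}

This proves \cite[Theorem 3.3]{MPT15}.

\begin{oss}[Risk in $L^2(\mu)$]
As in Remark~\ref{oss:l2}, the proof of Proposition~\ref{prop:cox} applies with $s=0$ and $D:=\Delta_t$. It gives $\E^u[\Delta_t^2]\ge\E[u_t]$, with equality for $X$. Integration against a finite measure $\mu$ yields \cite[Theorem 3.2]{MPT15}.
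\end{oss}

\end{document}
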